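# How Much Can Data Repair a Generative Prior? Sharp Converse Bounds for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative prior that is close to the true prior in a Wasserstein distance is known to give accurate posteriors. We ask whether the converse holds, or whether the data can repair an inaccurate prior. Let the generator be $L$-Lipschitz with Gaussian input, let $J$ measure the sensitivity of the likelihood in relative entropy, and put $s=JL^2$. We prove that the Wasserstein-2 error of the prior is at most $1+s+\sqrt{s+s^2}$ times the root mean square error of the posteriors. This remains true if the posteriors are pooled over the data and only the pooled measure is compared with the true prior. For Gaussian noise the constant improves to $1+s$, and the unpooled bound holds in every Wasserstein-$p$ distance. Both constants are optimal and independent of all dimensions. On bounded parameter spaces we show that the posteriors converge at exactly the Wasserstein-1 rate of the prior.

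**Keywords.** Bayesian inverse problems, generative models, Wasserstein metric, converse stability, calibration

**AMS subject classifications.** 62F15, 49Q22, 60E15

## 1. Introduction

A Bayesian inverse problem (BIP) [21] turns a prior $\mu$ on a parameter space $\mathcal U$ and an observation $y\in\mathcal Y$ into a posterior $\nu^y$ through Bayes' rule,
$$
\frac{d\nu^y}{d\mu}(u)=\frac{\exp(-\Phi(u;y))}{Z(y)},\qquad Z(y)=\mu\big(\exp(-\Phi(\cdot\,;y))\big). \tag{1.1}
$$
Here $\mu(\psi)$ denotes the integral of $\psi$. In data-driven inversion $\mu$ is known only through samples. It is replaced by a generative model $\widehat\mu=\widehat T\#\eta$, the pushforward of a reference measure $\eta$ by a trained map. This gives an approximate posterior $\widehat\nu^y$ with evidence $\widehat Z(y)$.

Hosseini and Huang [12] proved that $\mathcal W_1(\nu^y,\widehat\nu^y)\le C_{\rm stab}(y)\,\mathcal W_2(\mu,\widehat\mu)$. They deduced that, for uniformly Lipschitz classes of generators, the posterior inherits the convergence rate of the prior. Their theory gives upper bounds only, and in all nine of their rate experiments the posterior error decays somewhat faster than the prior error [12, Table 1]. Since data are expected to wash out the prior, a poor generative model might well be adequate for inversion. We determine how large this effect can be.

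### 1.1. Problem statement and summary of contributions

Let $\mathcal U$ be a closed subset of a separable Banach space and let $\mathcal Y$ be Polish. We take $\Phi$ finite, measurable, and normalized so that
$$
P_u(dy):=q_u(y)\,\lambda(dy),\qquad q_u(y):=\exp(-\Phi(u;y)),
$$
is a probability measure for every $u$, where $\lambda$ is a fixed $\sigma$-finite measure. Unless stated otherwise,
$$
\widehat\mu=\widehat T\#\eta,\qquad \eta=N(0,I_k),\qquad \widehat T:\mathbb R^k\to\mathcal U\ \text{ is $L$-Lipschitz},\quad L>0.
$$
The map $\widehat T$ need not be injective, and $\mu$ may be singular with respect to $\widehat\mu$. In statements about $\mathcal W_p$ we assume only that $\mu$ has a finite $p$-th moment.

The data have law $\upsilon:=Z\lambda$. We define the *mean posterior error* and the *pooled posterior* by
$$
\mathcal E_p:=\Big(\int\mathcal W_p^p(\nu^y,\widehat\nu^y)\,\upsilon(dy)\Big)^{1/p},\qquad 
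\bar\nu:=\int\widehat\nu^y\,\upsilon(dy).
$$
Thus $\bar\nu$ is the law of a reconstruction: draw a true parameter, observe it, and return one sample of the approximate posterior. Since $\mu=\int\nu^y\,\upsilon(dy)$, convexity of the transport cost [22, Thm. 4.8] gives
$$
\mathcal W_p(\mu,\bar\nu)\le\mathcal E_p. \tag{1.2}
$$

> *Our goal is to find the largest factor by which the posterior error can be smaller than the prior error.*

Averaging over the data is necessary. For example, take $\widehat\mu=N(0,1)$ and $\mu=\frac12(\widehat\mu+\delta_R)$, and observe $u$ in Gaussian noise. As $R\to\infty$ the prior error diverges, while the posterior error at any fixed $y$ vanishes.

We use three conditions on the likelihood, with positive constants and for all $u,v\in\mathcal U$.

- **(G)** $P_u=N(F(u),\sigma^2I_m)$ with $F:\mathcal U\to\mathbb R^m$ being $\ell_F$-Lipschitz. We then set $J:=\ell_F^2/\sigma^2$.
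- **(KL)** $\mathrm{KL}(P_u\|P_v)\le\frac J2\|u-v\|^2$.
- **(TV)** $d_{\rm TV}(P_u,P_v):=\sup_A|P_u(A)-P_v(A)|\le\beta\|u-v\|$.

Condition (G) implies (KL), which implies (TV) with $\beta=\sqrt J/2$ by Pinsker's inequality. We write
$$
s:=JL^2,\qquad \theta:=\sqrt{\frac{s}{1+s}},\qquad \Lambda(s):=\frac1{1-\theta}=1+s+\sqrt{s+s^2}.
$$

Our contributions are as follows.

(i) Under (KL) we prove (Theorem 2.5)
$$
\mathcal W_2(\mu,\widehat\mu)\le\Lambda(s)\,\mathcal W_2(\mu,\bar\nu)\le\Lambda(s)\,\mathcal E_2 .
$$
In particular, the marginal law of the reconstructions certifies the prior, and hence the individual posteriors.

(ii) Under (G) we replace $\Lambda(s)$ by $1+s$, and we prove $\mathcal W_p(\mu,\widehat\mu)\le(1+s)\,\mathcal E_p$ for all $p\in[1,\infty)$ (Theorem 2.7).

(iii) Under (TV), on bounded spaces, we show that $\mathcal E_1$ and $\mathcal W_1(\mu,\widehat\mu)$ agree up to explicit constants (Theorem 3.2). Consequently, tailoring the generator to the inverse problem gains at most a constant factor over generic $\mathcal W_1$ training, up to sampling error (Corollary 3.3).

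(iv) We show that $\Lambda(s)$ and $1+s$ are optimal for every $s$, and that (i) fails for $\mathcal W_1$ with any constant. For priors whose potential has Hessian bounded below, a converse of this form is equivalent to a log-Sobolev inequality (Section 4).

### 1.2. Literature review

**Perturbation theory of BIPs.** Upper bounds for posteriors under Wasserstein perturbations of the prior were developed in [20, 8, 12]. The closest work on lower bounds is that of Cvetković and Lie [7]. They fix the datum, obtain bounds that depend on the evidences, and deduce local bi-Lipschitz continuity on level sets of the evidence under additional conditions. Our bounds are global in $\mu$, involve no evidence, and allow unbounded potentials.

**Impact of the prior.** Ley, Reinert and Swan [13], followed by [10], bound the $\mathcal W_1$ distance between two univariate posteriors from both sides. Their lower bound is the difference of the posterior means, and they find the order $1/n$ for $n$ observations in standard models. Merging rates for particular nonparametric priors are computed in [5]. We are not aware of an earlier dimension-free lower bound in terms of the Wasserstein distance between the priors that covers nonlinear models.

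**Gibbs samplers and calibration.** The map $\mu\mapsto\bar\nu$ is one step of a two-block Gibbs sampler with invariant law $\widehat\mu$. Its fixed points underlie the diagnostics of [9, 18]. For direct Gaussian observations it is the proximal sampler, which contracts relative entropy under a log-Sobolev inequality [6]. See [14] for converses of that fact for log-concave priors, and [2] for Gibbs samplers with log-concave targets.

Entropy contraction alone does not show that a measure which is nearly invariant in $\mathcal W_2$ is close to $\widehat\mu$. The usual route to such a conclusion assumes Wasserstein contraction [19], which we do not have. Our argument instead combines a shifted composition inequality in the sense of Altschuler and Chewi [1] with the geometry of entropy used by Otto and Villani [16].

### 1.3. Outline

Section 2 proves the converse bounds. Section 3 treats bounded spaces and gives the consequences for training and calibration. Section 4 establishes optimality, and Section 5 lists remaining questions.

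## 2. Converse perturbation bounds with respect to Wasserstein distances

We collect Gaussian inequalities in Section 2.1, treat general likelihoods in Section 2.2, and specialize to Gaussian noise in Section 2.3.

### 2.1. Preliminaries

Let $\widehat\upsilon:=\widehat Z\lambda$ be the law of the data under $\widehat\mu$. Both evidences are positive and $\lambda$-a.e. finite. The latent posterior is
$$
\widehat\gamma^y(dz):=q_{\widehat T(z)}(y)\,\eta(dz)/\widehat Z(y).
$$
Its pooled version $\bar\gamma:=\int\widehat\gamma^y\,\upsilon(dy)$ satisfies
$$
\bar\nu=\widehat T\#\bar\gamma,\qquad \bar\gamma=g\eta,\qquad g(z):=P_{\widehat T(z)}(f),\qquad f:=Z/\widehat Z. \tag{2.1}
$$
We repeatedly use $\mathcal W_p(\widehat T\#\rho,\widehat T\#\rho')\le L\,\mathcal W_p(\rho,\rho')$ and the Donsker–Varadhan formula
$$
\mathrm{KL}(\rho\|\rho')=\sup_{\psi\text{ bounded measurable}}\big\{\rho(\psi)-\log\rho'(e^\psi)\big\}. \tag{2.2}
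$$
We also write $\mathrm{Ent}_\rho(h):=\rho(h\log h)-\rho(h)\log\rho(h)$.

The following facts are Talagrand's inequality, displacement convexity, Gross's log-Sobolev inequality and the Maurey–Pisier inequality. See [22, Chs. 17, 21, 22] and [17].

**Proposition 2.1.** *Let $\mathrm{KL}(\rho\|\eta)<\infty$ and let $h:\mathbb R^k\to\mathbb R$ be bounded and Lipschitz.*

*(a) $\mathcal W_2^2(\rho,\eta)\le2\,\mathrm{KL}(\rho\|\eta)$.*

*(b) The $\mathcal W_2$ geodesic $(\rho_t)_{t\in[0,1]}$ from $\eta$ to $\rho$ satisfies*
$$2\,\mathrm{KL}(\rho_t\|\eta)\le2t\,\mathrm{KL}(\rho\|\eta)-t(1-t)\,\mathcal W_2^2(\rho,\eta).$$

*(c) If $h>0$, then $\mathrm{Ent}_\eta(h)\le\frac12\eta(h|\nabla\log h|^2)$.*

*(d) $\eta(|h-\eta(h)|)\le\sqrt{\pi/2}\;\eta(|\nabla h|)$.*

We also need a transport–information inequality [11] for every exponent. We include the standard argument, which goes back to [16].

**Lemma 2.2.** *Let $h$ be Lipschitz and bounded above and away from zero, with $\eta(h)=1$. Then for $p\in[1,\infty)$,*
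$$\mathcal W_p(h\eta,\eta)\le I_p:=\eta(h|\nabla\log h|^p)^{1/p}.$$

*Proof.* Let $O_t$ be the Ornstein–Uhlenbeck semigroup and $h_t:=O_th$. The measures $h_t\eta$ solve the continuity equation with velocity $v_t:=-\nabla\log h_t$. Mehler's formula gives $\nabla h_t=e^{-t}O_t\nabla h$, and hence $|v_t|\le Ce^{-t}$ and $\mathrm{Lip}(v_t)\le C(1+t^{-1/2})$. The flow of $v_t$ therefore exists, carries $h\eta$ to $h_t\eta$, and converges to a transport from $h\eta$ to $\eta$.

By Jensen's inequality, $h_t|v_t|^p\le e^{-pt}O_t(h|\nabla\log h|^p)$, so $\|v_t\|_{L^p(h_t\eta)}\le e^{-t}I_p$. Integrating over $t$ with Minkowski's inequality finishes the proof. ∎

### 2.2. General likelihoods

The first lemma says that no latent measure has smaller entropy than $\bar\gamma$, once it is charged for its transport distance to $\mu$. It is a shifted composition inequality of the type studied in [1].

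**Lemma 2.3.** *Assume (KL). For every probability measure $\rho$ on $\mathbb R^k$,*
$$
\mathrm{KL}(\bar\gamma\|\eta)\le\mathrm{KL}(\upsilon\|\widehat\upsilon)\le\mathrm{KL}(\rho\|\eta)+\frac J2\,\mathcal W_2^2(\mu,\widehat T\#\rho).
$$

*Proof.* The kernel $y\mapsto\widehat\gamma^y$ maps $\upsilon$ to $\bar\gamma$ and $\widehat\upsilon$ to $\eta$. The first inequality is therefore data processing.

For the second, let $\psi:\mathcal Y\to\mathbb R$ be bounded and measurable, and set $\Psi(z):=\log P_{\widehat T(z)}(e^\psi)$. By (2.2) and (KL),
$$
P_u(\psi)\le\Psi(z)+\tfrac J2\|u-\widehat T(z)\|^2\qquad\text{for all }u,z .
$$
By the gluing lemma there is a coupling of $\mu$ and $\rho$ under which $(u,\widehat T(z))$ is $\mathcal W_2$-optimal. Integrating against it gives
$$
\upsilon(\psi)\le\rho(\Psi)+\tfrac J2\,\mathcal W_2^2(\mu,\widehat T\#\rho).
$$
Since $\eta(e^\Psi)=\widehat\upsilon(e^\psi)$, a second use of (2.2) yields $\rho(\Psi)\le\mathrm{KL}(\rho\|\eta)+\log\widehat\upsilon(e^\psi)$. Subtract $\log\widehat\upsilon(e^\psi)$ and take the supremum over $\psi$. ∎

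We now choose the competitor along a geodesic. The result is a contraction of entropy that tolerates a transport error.

**Lemma 2.4.** *Assume (KL). Suppose that $\rho$ and finite $a,\delta\ge0$ satisfy*
$$
2\,\mathrm{KL}(\rho\|\eta)\le a^2,\qquad\mathcal W_2(\mu,\widehat T\#\rho)\le L\delta,\qquad a\ge s\delta .
$$
*Then $2\,\mathrm{KL}(\bar\gamma\|\eta)\le\theta^2(a+\delta)^2$.*

*Proof.* Put $w:=\mathcal W_2(\rho,\eta)$, so that $w\le a$ by Proposition 2.1(a). By part (b),
$$
2\,\mathrm{KL}(\rho_t\|\eta)\le b_t^2,\qquad b_t:=\big(ta^2-t(1-t)w^2\big)^{1/2}.
$$
Expanding the square gives
$$
\big(a-(1-t)w\big)^2-b_t^2=(1-t)(a-w)^2\ge0 .
$$
Hence $\mathcal W_2(\rho_t,\rho)=(1-t)w\le a-b_t$, and so $\mathcal W_2(\mu,\widehat T\#\rho_t)\le L(a+\delta-b_t)$. Lemma 2.3 applied to $\rho_t$ gives
$$
2\,\mathrm{KL}(\bar\gamma\|\eta)\le b_t^2+s\,(a+\delta-b_t)^2 .
$$
The function $b_t$ is continuous with $b_0=0$ and $b_1=a$. The condition $a\ge s\delta$ is equivalent to $\theta^2(a+\delta)\le a$. We may therefore choose $t$ with $b_t=\theta^2(a+\delta)$, and the right-hand side becomes $\theta^2(a+\delta)^2$. ∎

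Applying this lemma to $\bar\gamma$ itself gives our first main result.

**Theorem 2.5.** *Assume (KL). Then*
$$
\frac{\mathcal W_2(\mu,\widehat\mu)}{\Lambda(s)}\le\mathcal W_2(\mu,\bar\nu)\le(1+\sqrt s)\,\mathcal W_2(\mu,\widehat\mu).
$$
*In particular, $\mathcal W_2(\mu,\widehat\mu)\le\Lambda(s)\,\mathcal E_2$.*

*Proof.* Let $a:=\sqrt{2\,\mathrm{KL}(\bar\gamma\|\eta)}$. Lemma 2.3 with $\rho=\eta$, together with Proposition 2.1(a), gives
$$
a\le\sqrt J\,\mathcal W_2(\mu,\widehat\mu)<\infty,\qquad \mathcal W_2(\bar\nu,\widehat\mu)\le La. \tag{2.3}
$$
The upper bound follows from the triangle inequality.

For the lower bound let $\delta:=\mathcal W_2(\mu,\bar\nu)/L$, so that $\mathcal W_2(\mu,\widehat\mu)\le L(a+\delta)$. If $a<s\delta$, then $a+\delta\le(1+s)\delta\le\Lambda(s)\delta$. Otherwise Lemma 2.4 with $\rho=\bar\gamma$ gives $a\le\theta(a+\delta)$. This rearranges to $a+\delta\le\delta/(1-\theta)=\Lambda(s)\delta$. The last assertion follows from (1.2). ∎

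**Remark 2.6.** Suppose, as in [12], that $|\Phi(u;y)-\Phi(v;y)|\le\ell(u,v,y)\|u-v\|$. The logarithmic mean is at most the arithmetic mean, so
$$
\mathrm{KL}(P_u\|P_v)\le\int(q_u-q_v)\log\frac{q_u}{q_v}\,d\lambda\le\tfrac12(P_u+P_v)\big(\ell(u,v,\cdot)^2\big)\,\|u-v\|^2 .
$$
Thus (KL) holds whenever these second moments of $\ell$ are bounded.

The constant $J$ also adds over conditionally independent observations. After $n$ observations with constant $J_1$ each,
$$
\mathcal E_2\ge\frac{\mathcal W_2(\mu,\widehat\mu)}{2(1+nJ_1L^2)} .
$$
No such experiment forgets a Lipschitz generative prior faster than $1/n$. ◇

### 2.3. Additive Gaussian noise

For Gaussian noise we obtain a smaller constant. We also cover the $\mathcal W_1$ distance used in [12].

**Theorem 2.7.** *Assume (G). Then*

*(a) $\mathcal W_2(\mu,\widehat\mu)\le(1+s)\,\mathcal W_2(\mu,\bar\nu)$;*

*(b) $\mathcal W_p(\mu,\widehat\mu)\le(1+s)\,\mathcal E_p$ for every $p\in[1,\infty)$.*

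*Proof.* We first truncate the smooth positive function $f$ in (2.1). For $R>1$ put
$$
f_R:=R^{-1}\vee(f\wedge R),\qquad N_x:=N(x,\sigma^2I_m),\qquad h_R(x):=N_x(f_R),\qquad Q_x:=\frac{f_R\,N_x}{h_R(x)} .
$$
With $G:=F\circ\widehat T$, the function $g_R:=h_R\circ G$ is Lipschitz and takes values in $[R^{-1},R]$. It satisfies
$$
|\nabla\log g_R(z)|\le\ell_FL\,|\nabla\log h_R(G(z))|\quad\text{for a.e. }z. \tag{2.4}
$$
As $R\to\infty$ we have $f_R\to f$ in $L^1(\widehat\upsilon)$. Hence $g_R\to g$ in $L^1(\eta)$, and $c_R:=\eta(g_R)=\widehat\upsilon(f_R)\to1$.

(a) We begin with the entropy contraction of [6], in the form needed here. We have $\nabla\log h_R(x)=\sigma^{-2}\int(y-x)\,Q_x(dy)$. The distance between two means is at most the $\mathcal W_2$ distance, so Talagrand's inequality for $N_x$ gives
$$
|\nabla\log h_R(x)|^2\le2\sigma^{-2}\,\mathrm{KL}(Q_x\|N_x).
$$
Moreover, $h_R(x)\,\mathrm{KL}(Q_x\|N_x)=N_x(f_R\log f_R)-h_R(x)\log h_R(x)$. Combining these facts with (2.4) and Proposition 2.1(c), we get
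$$
\mathrm{Ent}_\eta(g_R)\le s\,\big(\mathrm{Ent}_{\widehat\upsilon}(f_R)-\mathrm{Ent}_\eta(g_R)\big).
$$
By Lemma 2.3 with $\rho=\eta$, the entropy $\mathrm{KL}(\upsilon\|\widehat\upsilon)$ is finite. Let $R\to\infty$, using dominated convergence for $f_R$ and Fatou's lemma for $g_R$. Then apply Lemma 2.3 with $\rho=\bar\gamma$:
$$
(1+s)\,\mathrm{KL}(\bar\gamma\|\eta)\le s\,\mathrm{KL}(\upsilon\|\widehat\upsilon)\le s\,\mathrm{KL}(\bar\gamma\|\eta)+\frac{sJ}2\,\mathcal W_2^2(\mu,\bar\nu).
$$
Thus $2L^2\,\mathrm{KL}(\bar\gamma\|\eta)\le s^2\,\mathcal W_2^2(\mu,\bar\nu)$. By (2.3), $\mathcal W_2(\bar\nu,\widehat\mu)\le s\,\mathcal W_2(\mu,\bar\nu)$, and the triangle inequality proves (a).

(b) Differentiating the evidences gives Tweedie's formula
$$
\nabla\log f(y)=\sigma^{-2}\big(\nu^y(F)-\widehat\nu^y(F)\big).
$$
Therefore
$$
|\nabla\log f(y)|\le\ell_F\,\sigma^{-2}\,\mathcal W_p(\nu^y,\widehat\nu^y). \tag{2.5}
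$$
Let $\chi_R:=|\nabla\log f|\,\mathbf 1_{\{1/R<f<R\}}$. The function $f_R$ is bounded and locally Lipschitz, with $|\nabla f_R|=f_R\chi_R$ a.e. Integration by parts with a cutoff gives $|\nabla h_R(x)|\le N_x(|\nabla f_R|)$, that is, $|\nabla\log h_R(x)|\le Q_x(\chi_R)$.

We now use (2.4), Jensen's inequality, the identity $f_R\chi_R^p=f\chi_R^p$, and (2.5):
$$
\eta\big(g_R|\nabla\log g_R|^p\big)\le(\ell_FL)^p\,\widehat\upsilon(f_R\chi_R^p)\le(\ell_FL)^p\,\upsilon(|\nabla\log f|^p)\le(JL\,\mathcal E_p)^p .
$$
Lemma 2.2 gives $\mathcal W_p(c_R^{-1}g_R\eta,\eta)\le c_R^{-1/p}JL\,\mathcal E_p$. By lower semicontinuity, $\mathcal W_p(\bar\gamma,\eta)\le JL\,\mathcal E_p$, and so $\mathcal W_p(\bar\nu,\widehat\mu)\le s\,\mathcal E_p$. Adding (1.2) proves (b). ∎

**Remark 2.8.** Neither theorem requires the forward map to be injective or the posteriors to be unimodal. Theorem 2.7 covers the discretized Darcy problem of [12] whenever both priors live in a box of pixel values, since the forward map is smooth there. ◇

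## 3. Error analysis of BIPs with Lipschitz generators

We first identify the exact posterior rate on bounded spaces. We then turn to what can be learned from the pooled posterior alone.

### 3.1. The bounded support case

Here the weakest condition (TV) suffices. The proof compares the posterior predictive laws of a second observation, and uses the fact that the two observations are exchangeable. We need a conductance estimate in the spirit of [15].

**Lemma 3.1.** *If $\phi:\mathbb R^k\to[0,1]$ is $\kappa$-Lipschitz with mean $\bar\phi:=\eta(\phi)$, then*
$$\bar\phi(1-\bar\phi)\le\big(\tfrac32+4\kappa\big)\,\eta\big(\phi(1-\phi)\big).$$

*Proof.* Let $V:=\phi(1-\phi)$ and $\chi:=3\phi^2-2\phi^3$. Then $\phi-\chi=(1-2\phi)V$ and $|\nabla\chi|\le6\kappa V$. Also $(\phi-\bar\phi)(1-2\phi)\le\frac18$, because $\phi,\bar\phi\in[0,1]$. By Proposition 2.1(d),
$$
\mathrm{Var}_\eta(\phi)=\eta\big((\phi-\bar\phi)(\phi-\chi)\big)+\eta\big((\phi-\tfrac12)(\chi-\eta(\chi))\big)\le\Big(\tfrac18+3\kappa\sqrt{\pi/2}\Big)\eta(V).
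$$
The claim follows from $\bar\phi(1-\bar\phi)=\eta(V)+\mathrm{Var}_\eta(\phi)$. ∎

**Theorem 3.2.** *Assume (TV) and $D:=\mathrm{Diam}(\mathcal U)<\infty$. Then*
$$
C_-^{-1}\,\mathcal W_1(\mu,\widehat\mu)\le\mathcal E_1\le C_+\,\mathcal W_1(\mu,\widehat\mu),
$$
*where $C_-:=1+\beta D(3+8\beta L)$ and $C_+:=1+2\beta D$. Under (G) one may take $C_-=1+s$.*

*Proof. Lower bound.* Consider the symmetric densities
$$
S(y,y'):=\int q_u(y)q_u(y')\,\mu(du),\qquad\widehat S(y,y'):=\int q_u(y)q_u(y')\,\widehat\mu(du).
$$
The functions $S(y,\cdot)/Z(y)$ and $\widehat S(y,\cdot)/\widehat Z(y)$ are the densities of $\int P_u\,\nu^y(du)$ and $\int P_u\,\widehat\nu^y(du)$. By (TV), their $L^1(\lambda)$ distance is at most $2\beta\,\mathcal W_1(\nu^y,\widehat\nu^y)$. Multiplying by $Z(y)$ and integrating gives
$$
\iint|S(y,y')-f(y)\widehat S(y,y')|\,\lambda(dy)\lambda(dy')\le2\beta\,\mathcal E_1 .
$$
By symmetry the same bound holds with $f(y')$ in place of $f(y)$. The triangle inequality eliminates $S$:
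$$
\iint|f(y)-f(y')|\,\widehat S(y,y')\,\lambda(dy)\lambda(dy')\le4\beta\,\mathcal E_1. \tag{3.1}
$$

For $t>0$, the function $\phi_t(z):=P_{\widehat T(z)}(f>t)$ is $\beta L$-Lipschitz with mean $\bar\phi_t=\widehat\upsilon(f>t)$. By the layer-cake formula, the left side of (3.1) equals $2\int_0^\infty\eta(\phi_t(1-\phi_t))\,dt$. Similarly,
$$
d_{\rm TV}(\upsilon,\widehat\upsilon)=\tfrac12\widehat\upsilon(|f-1|)\le\tfrac12\iint|f(y)-f(y')|\,\widehat\upsilon(dy)\widehat\upsilon(dy')=\int_0^\infty\bar\phi_t(1-\bar\phi_t)\,dt .
$$
Lemma 3.1 now gives $d_{\rm TV}(\upsilon,\widehat\upsilon)\le\beta(3+8\beta L)\,\mathcal E_1$. The kernel $y\mapsto\widehat\nu^y$ maps $\upsilon$ to $\bar\nu$ and $\widehat\upsilon$ to $\widehat\mu$, so $\mathcal W_1(\bar\nu,\widehat\mu)\le D\,d_{\rm TV}(\upsilon,\widehat\upsilon)$. Adding (1.2) proves the lower bound. The statement under (G) is Theorem 2.7(b).

*Upper bound.* Let $\pi$ be a $\mathcal W_1$-optimal coupling of $\mu$ and $\widehat\mu$. Put
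$$
\pi^y(du,dv):=\frac{q_u(y)\wedge q_v(y)}{Z(y)\vee\widehat Z(y)}\,\pi(du,dv),\qquad M(y):=\int q_u(y)\wedge q_v(y)\,\pi(du,dv).
$$
The marginals of $\pi^y$ are dominated by $\nu^y$ and $\widehat\nu^y$. Completing it to a coupling gives
$$
\mathcal W_1(\nu^y,\widehat\nu^y)\le\int\|u-v\|\,d\pi^y+D\Big(1-\frac{M(y)}{Z(y)\vee\widehat Z(y)}\Big).
$$
The $\upsilon$-integral of the first term is at most $\mathcal W_1(\mu,\widehat\mu)$. For the second term, $M\le Z\wedge\widehat Z$ implies
$$
Z\Big(1-\frac M{Z\vee\widehat Z}\Big)\le(Z-M)+(\widehat Z-M).
$$
The $\lambda$-integral of the right side is $2\int d_{\rm TV}(P_u,P_v)\,d\pi\le2\beta\,\mathcal W_1(\mu,\widehat\mu)$. ∎

The upper bound is an elementary coupling estimate, related to bounds for adapted Wasserstein distances [4]. We included it because the averaged bound in [12, Rem. 2.4] requires $\exp(2|y|^2/\sigma^2)$ to be $\upsilon$-integrable, which never holds under (G).

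Write $\mathcal E_1(T)$ for the mean posterior error of the prior $T\#\eta$, and let $\mu^N$ be the empirical measure of the training samples.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\widehat{\mathcal T}$ be a class of $L$-Lipschitz generators, and let $\widehat T^N$ minimize $\mathcal W_1(T\#\eta,\mu^N)$ over this class. Then*
$$
\mathcal E_1(\widehat T^N)\le C_+C_-\inf_{T\in\widehat{\mathcal T}}\mathcal E_1(T)+2C_+\,\mathcal W_1(\mu,\mu^N).
$$

*Proof.* As in [12, Lem. 3.1], optimality and the triangle inequality give
$$\mathcal W_1(\widehat T^N\#\eta,\mu)\le\mathcal W_1(T\#\eta,\mu)+2\,\mathcal W_1(\mu,\mu^N)\quad\text{for all }T\in\widehat{\mathcal T}.$$
Apply the upper bound of Theorem 3.2 to $\widehat T^N$ and the lower bound to $T$. ∎

**Remark 3.4.** The generator $\widehat T^N$ is trained without knowledge of the likelihood, while its competitor may be tuned to it.

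Since $\mathcal W_2^2/D\le\mathcal W_1\le\mathcal W_2$, Theorem 3.2 also places the convergence exponent of $\mathcal E_1$ between one and two times that of the prior in $\mathcal W_2$. The nine ratios of slopes in [12, Table 1] lie between 1.1 and 1.9. This agreement is only suggestive, as those experiments use a single datum and do not control $L$. ◇

### 3.2. Calibration and inexact samplers

Comparing pooled reconstructions with true parameters is in general a weak test. A procedure that ignores the data and samples from $\mu$ passes it. For exact posteriors of a Lipschitz generative prior, however, the test is sufficient. Under (KL) and the hypotheses of [12, Thm. 2.2], Theorem 2.5 gives
$$
\mathcal W_1(\nu^y,\widehat\nu^y)\le C_{\rm stab}(y)\,\Lambda(s)\,\mathcal W_2(\mu,\bar\nu)\qquad\text{for each }y .
$$
Both measures in the last distance can be sampled without access to the true posteriors.

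Lemma 2.4 also shows how to recover a prior from an inexact posterior sampler, by alternately simulating data and reconstructing. Write $\mathcal B\mu:=\bar\nu$ for one exact round of this procedure.

**Corollary 3.5.** *Assume (KL), and let $\mu_0,\mu_1,\dots$ satisfy $\mathcal W_2(\mu_{n+1},\mathcal B\mu_n)\le\varepsilon$ for all $n$. Then for $n\ge1$,*
$$
\mathcal W_2(\mu_n,\widehat\mu)\le\sqrt s\,\theta^{n-1}\,\mathcal W_2(\mu_0,\widehat\mu)+\Lambda(s)\,\varepsilon .
$$

*Proof.* Let $\bar\gamma_n$ be the pooled latent posterior associated with $\mu_n$. Put $\delta:=\varepsilon/L$ and
$$a_n:=(\Lambda(s)-1)\delta+\theta^n\sqrt J\,\mathcal W_2(\mu_0,\widehat\mu).$$
Then $a_n\ge s\delta$ and $a_{n+1}=\theta(a_n+\delta)$. We claim that $2\,\mathrm{KL}(\bar\gamma_n\|\eta)\le a_n^2$. For $n=0$ this follows from (2.3). The induction step is Lemma 2.4 with $\mu=\mu_{n+1}$ and $\rho=\bar\gamma_n$. Finally, $\mathcal W_2(\mu_n,\widehat\mu)\le\varepsilon+La_{n-1}$ by Talagrand's inequality. ∎

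## 4. Examples and optimality

We examine in turn the constants, the exponent $p=2$, and the regularity of the prior. In the first two subsections $\mathcal U=\mathbb R$ and $\widehat T=\mathrm{Id}$, so that $\widehat\mu=\eta=N(0,1)$, $L=1$ and $J=s$.

### 4.1. The constants

**Proposition 4.1.** *Let $s>0$. Equality can occur in both parts of Theorem 2.7. Under (KL), the constant in $\mathcal W_2(\mu,\widehat\mu)\le\Lambda(s)\mathcal E_2$ cannot be decreased, even for $\mathcal Y=\{0,1\}$.*

*Proof.* For the first claim take $F=\mathrm{Id}$, $\sigma^2=1/s$ and $\mu=N(c,1)$. Each $\nu^y$ is the translate of $\widehat\nu^y$ by $c/(1+s)$. Hence $\mathcal E_p=\mathcal W_2(\mu,\bar\nu)=|c|/(1+s)$, while $\mathcal W_p(\mu,\widehat\mu)=|c|$.

For the second claim fix $s'\in(0,s)$, let $r$ be large, and put
$$b:=r\sqrt{s'/(1+s')},\qquad\text{so that}\qquad b^2=\min_x\{x^2+s'(r-x)^2\}.$$
Define
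$$
P_u(\{1\}):=\frac{e^{\alpha(u)}}{1+e^{\alpha(u)}},\qquad\alpha(u):=\sqrt s\,(u-r-\sqrt r)-\tfrac12(b^2-u^2)_+ .
$$
The divergence $\mathrm{KL}(P_u\|P_v)$ is the Bregman divergence of $A(x)=\log(1+e^x)$ between $\alpha(v)$ and $\alpha(u)$. Here $0<A'<1$ and $A''(x)\le\frac14\wedge e^x$. We verify (KL) in three cases.

- If $u,v\ge b$, the divergence is at most $\frac s8(u-v)^2$.
- If $u,v\le r$, then $\alpha(u),\alpha(v)\le-\sqrt{sr}$. As $\alpha$ is $(\sqrt s+b)$-Lipschitz, the divergence is at most $\frac12e^{-\sqrt{sr}}(\sqrt s+b)^2(u-v)^2$.
- Otherwise $x:=u\wedge v<b$ and $u\vee v>r$. The divergence is then at most
$$
|\alpha(u)-\alpha(v)|\le\sqrt s\,|u-v|+\tfrac{s'}2(r-x)^2\le\Big(\frac{\sqrt s}{r-b}+\frac{s'}2\Big)(u-v)^2 .
$$

So (KL) holds with $J=s$ for large $r$.

Take $\mu=\delta_c$ with $c:=r+2\sqrt r$. Then $\upsilon(\{0\})\le e^{-\sqrt{sr}}$. Also $\widehat\upsilon(\{0\})\ge\frac14$, so $\widehat\nu^0\le4\eta$. The outcome $y=0$ thus contributes $o(1)$ to $\mathcal E_2^2$.

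For $y=1$ we have $P_u(\{1\})\le e^{\alpha(u)}$ everywhere and $P_u(\{1\})\ge\frac12e^{\alpha(u)}$ on $[b-1,b]$. Up to an additive constant, $\alpha(u)-u^2/2$ equals
$$
\sqrt s\,(u-b)-\tfrac12(u^2-b^2)_+ .
$$
Once $b\ge1\vee2\sqrt s$, this expression is at most $-\sqrt s\,|u-b|$, with equality on $[b-1,b]$. Hence $\widehat\nu^1$ has density at most $2e^{\sqrt s}e^{-\sqrt s|u-b|}$.

It follows that $\mathcal E_2\le c-b+O(1)$, whereas $\mathcal W_2(\mu,\widehat\mu)\ge c$. Since $c/(c-b)\to\Lambda(s')$ as $r\to\infty$, letting $s'\uparrow s$ completes the proof. ∎

### 4.2. The exponent

Theorems 2.7 and 3.2 give a $\mathcal W_1$ converse for Gaussian noise and for bounded spaces. In the generality of Theorem 2.5 there is none.

**Proposition 4.2.** *For every $s>0$, the ratio $\mathcal W_1(\mu,\widehat\mu)/\mathcal E_1$ is unbounded over priors $\mu$ and binary likelihoods satisfying (KL) with $J=s$.*

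*Proof.* Fix $\tau\in(0,1)$ and $t>0$. With probability $\tau^2$, measure $X=u+\tau\xi/\sqrt s$ with $\xi\sim N(0,1)$. Report $y=1$ if a measurement was made and $X>t$, and report $y=0$ otherwise. By data processing, (KL) holds with $J=\tau^2\cdot s/\tau^2=s$.

We have $P_u(\{1\})=w(u-t)$, where $w$ is strictly increasing, takes values in $(0,1)$, and does not depend on $t$. The functions $1$ and $w$ are linearly independent on $[-1,1]$. We can therefore choose a bounded signed function $h$ supported there with $\int h=\int hw=1$.

Let $H(du):=h(u-t)\,du$ and $\mu:=(1-\varepsilon)\eta+\varepsilon H$, with $\varepsilon>0$ small enough that $\mu$ is nonnegative. Then $Z(0)=(1-\varepsilon)\widehat Z(0)$ and $Z(1)=(1-\varepsilon)\widehat Z(1)+\varepsilon$. Consequently
$$
Z(0)(\nu^0-\widehat\nu^0)=\varepsilon\,(1-w(\cdot-t))H,\qquad Z(1)(\nu^1-\widehat\nu^1)=\varepsilon\,\big(w(\cdot-t)H-\widehat\nu^1\big).
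$$
Test these identities against 1-Lipschitz functions vanishing at $t$, and compare the means of the priors. This gives
$$
\mathcal E_1\le\varepsilon\big(\|h\|_{L^1}+\widehat\nu^1(|\cdot-t|)\big),\qquad\mathcal W_1(\mu,\widehat\mu)\ge\varepsilon\,(t-\|h\|_{L^1}).
$$
The measure $\widehat\nu^1$ is the law of $u\sim\eta$ given $X>t$. We can write $u$ as $\frac s{s+\tau^2}X$ plus an independent centered Gaussian, and $\mathbb E[X-t\mid X>t]$ is bounded for $t>0$. So
$$\widehat\nu^1(|\cdot-t|)\le\frac{\tau^2}{s+\tau^2}\,t+O(1).$$
The limit inferior of the ratio as $t\to\infty$ is at least $1+s/\tau^2$, and $\tau$ was arbitrary. ∎

### 4.3. The regularity of the prior

Without a Lipschitz generator the data can repair a prior exponentially well. Take $F=\mathrm{Id}$, $\widehat\mu=\frac12(\delta_0+\delta_1)$ and $\mu=\delta_0$. Then $\mathcal W_1(\mu,\widehat\mu)=\frac12$, but
$$
\mathcal E_1=\int\frac{q_0q_1}{q_0+q_1}\,dy\le\frac12\int\sqrt{q_0q_1}\,dy=\frac12e^{-1/(8\sigma^2)} .
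$$
For smooth priors we can identify the property that rules this out.

**Proposition 4.3.** *Let $\widehat\mu=e^{-V}du$ be a probability measure on $\mathbb R^d$ with finite second moment, where $V\in C^2$ and $\nabla^2V\succeq-KI$ for some $K\ge0$. Let $P_u=N(u,\sigma^2I)$. The following are equivalent.*

*(a) There is $C$ such that $\mathcal W_2(\mu,\widehat\mu)\le(1+C\sigma^{-2})\,\mathcal E_2$ for all $\mu$ and all $\sigma>0$.*

*(b) $\widehat\mu$ satisfies a log-Sobolev inequality.*

*Proof.* The proof of Theorem 2.7(a) uses only properties (a) and (c) of $\eta$ in Proposition 2.1, and the second implies the first [16]. If (b) holds, then $\widehat\mu$ is a dilation of a reference measure with these two properties. Together with (1.2), this gives (a).

Assume (a). Take $\mu\propto e^h\widehat\mu$ with $h\in C_c^\infty(\mathbb R^d)$, and set $I:=\mu(|\nabla h|^2)$. For $\sigma^{-2}>K$, every $\widehat\nu^y$ is $(\sigma^{-2}-K)$-strongly log-concave, and $\nu^y\propto e^h\widehat\nu^y$. The Bakry–Émery criterion [3] and the resulting Talagrand inequality give
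$$\mathcal W_2^2(\nu^y,\widehat\nu^y)\le(\sigma^{-2}-K)^{-2}\,\nu^y(|\nabla h|^2).$$
Hence $\mathcal E_2\le\sqrt I/(\sigma^{-2}-K)$. Letting $\sigma\to0$ in (a) yields $\mathcal W_2(\mu,\widehat\mu)\le C\sqrt I$. The HWI inequality [16] then gives
$$
\mathrm{KL}(\mu\|\widehat\mu)\le\mathcal W_2(\mu,\widehat\mu)\sqrt I+\tfrac K2\,\mathcal W_2^2(\mu,\widehat\mu)\le\big(C+\tfrac12KC^2\big)I .
$$
Apply this to densities proportional to $\varphi^2+\varepsilon$ with $\varphi\in C_c^\infty(\mathbb R^d)$, and let $\varepsilon\to0$ to obtain (b). ∎

## 5. Conclusion

The uniform Lipschitz bound on generators entered [12] as a way to control the sampling of the reference measure. We have shown that it also limits what the data can correct. For a fixed inverse problem, conditioning reduces the error of a Lipschitz generative prior by at most a constant factor. We found that factor exactly for Gaussian noise and, in $\mathcal W_2$, for likelihoods satisfying (KL). The pooled reconstructions already reveal the error of the prior up to the same factor.

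Three questions remain. (i) Under (KL) the converse holds for $p=2$ and fails for $p=1$, and we have not decided the other exponents. (ii) We do not claim that the constants in Theorem 3.2 are optimal under (TV). (iii) Trained generators can have large global Lipschitz constants, so a version involving a typical rather than a maximal gradient would be useful.
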